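\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\Dir}{\mathcal{D}}
\newcommand{\cube}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{Average-case polynomial-time proposals for Bayesian regression\\
with rare outliers or low leverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proposal programs keep Monte Carlo inference consistent, but consistency says nothing about running time.
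This paper gives a polynomial-time guarantee for the problem on which they were introduced, Bayesian linear regression with Gaussian outliers, in any dimension.
We construct a program whose importance weight is unbiased for every data set.
When the $n$ responses are drawn from the model, one execution returns an accurate posterior sample and an accurate estimate of the marginal likelihood, in either of two regimes.
In the first, the design matrix is \emph{arbitrary}, and the outlier rate is at most an inverse polynomial in $\log n$ and the outlier scale.
This allows $n/\mathrm{polylog}(n)$ outliers at a fixed scale, and it includes posteriors with $\exp(n^{\Omega(1)})$ separated modes.
In the second, the outlier rate and scale are any constants, $n$ is large, and every leverage is at most a small constant times $\log^{-3}n$.
Within the first regime, sampling becomes NP-hard if the responses are chosen adversarially.
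The same program samples spike-and-slab posteriors on model data, under a condition that involves only the sparsity and the operator norm of the design.
\end{abstract}

\section{Introduction}
Cusumano-Towner and Mansinghka \cite{cm} showed that a sampler with internal random choices can serve as a proposal in importance sampling and Metropolis-Hastings.
Their aim was inference that is both sound and fast.
They proved soundness in general.
They demonstrated speed experimentally, by combining RANSAC \cite{ransac} with learned noise to fit a line to data with outliers.
This leaves open whether any proposal is provably fast for their model once the line is replaced by a high-dimensional regression.
The model goes back to Box and Tiao \cite{boxtiao}.
Its posterior is a mixture of $2^n$ Gaussians, and the design matrix determines which sets of outliers are competing explanations of the data.

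We obtain three results.
First, we give a polynomial-time proposal program that is accurate for \emph{every} design matrix, provided that the responses come from the model and the outlier rate is inverse polynomial in $\log n$ and the outlier scale.
The design may be ill-conditioned, may have more columns than rows, and may leave the outliers unidentifiable.
To our knowledge, no earlier polynomial-time guarantee allowed more than a logarithmic number of outliers without a condition on the design.
Second, we show that the same program handles any fixed outlier rate and scale, including those used in \cite{cm}, when $n$ is large and the leverages are below a small multiple of $\log^{-3}n$.
This again concerns data from the model, and it permits dimension of order $n/\log^3 n$.
Third, we show that the first result cannot be extended to worst-case responses unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

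The main step is a comparison with an ideal proposal whose internal random choice is a second posterior sample.
Exchanging coordinates between two samples cancels the responses from the problem.
What remains is an Ising model on a sparse random set of observations, and we show that it is weakly coupled for every design.

\section{Notation}
Fix $n\ge2$, a design $X\in\R^{n\times d}$, a prior covariance $\Sigma\succ0$, an outlier rate $\varepsilon\in(0,1)$ and an outlier scale $\tau>0$.
All of these are known.
The model is
\begin{equation}\label{eq:model}
y=X\beta+\tau\xi+g,\qquad \beta\sim\Nor(0,\Sigma),\quad \xi\sim\mu^n,\quad g\sim\Nor(0,I),
\end{equation}
where $\mu:=(1-\varepsilon)\delta_0+\varepsilon\Nor(0,1)$ and $\beta,\xi,g$ are independent.
Observation $i$ is an outlier if $\xi_i\neq0$, in which case its error has variance $1+\tau^2$.
The latent variables are $z=(\beta,\xi)$, the posterior is $\pi(\cdot\mid y)$, and the marginal likelihood is $p(y)$.

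Let $M:=(I+X\Sigma X^\top)^{-1}$, so that $0\prec M\preceq I$.
The vector $h:=My$ contains the residuals of the ridge regression fit.
The maximal \emph{leverage} is
\[
\ell:=\max_i\,(1-M_{ii})=\max_i\,\big(X(X^\top X+\Sigma^{-1})^{-1}X^\top\big)_{ii}.
\]
For $s\ge0$ define
\begin{equation}\label{eq:family}
\psi_{s,h}(\xi):=s\,h^\top\xi-\tfrac12s^2\,\xi^\top M\xi,
\qquad
\pi_{s,h}(d\xi)\propto e^{\psi_{s,h}(\xi)}\mu^n(d\xi).
\end{equation}
We say that $h$ is \emph{drawn at scale $s$} if $\xi^*\sim\mu^n$ and $h\mid\xi^*\sim\Nor(sM\xi^*,M)$.
In that case $\pi_{s,h}$ is the conditional law of $\xi^*$ given $h$.
Under \eqref{eq:model} the residuals are drawn at scale $\tau$, and the posterior of $\xi$ is $\pi_{\tau,h}$.

Norms are Euclidean or operator norms unless marked, and $\TV$ is total variation distance.
The running time of our program counts real arithmetic operations, evaluations of elementary functions, and uniform or Gaussian draws.

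\section{Monte Carlo inference with an annealed proposal program}
Let $\eta\in(0,1)$ be the desired accuracy.
For a universal constant $C_0\ge 2$, fixed in Appendix~\ref{app:anneal}, put
\[
B:=\max(1,\tau^2),\quad N:=\frac{nB}{\eta},\quad L:=\lceil C_0\log N\rceil,\quad
\alpha:=\frac1{256BL^3},\quad D:=\alpha^{-2},\quad k:=\Big\lceil\frac{L}{\log(eD)}\Big\rceil .
\]
Let $G$ be the graph on the observations that joins $i\ne j$ when $|M_{ij}|>\alpha$.
The rows of $M$ have norm at most $1$, so the degrees of $G$ are at most $D$.
A \emph{block} is a nonempty connected set of at most $k$ vertices, and $\Bl$ is the set of blocks.
Each vertex lies in at most $(eD)^{j-1}$ connected sets of size $j$.
Hence $|\Bl|\le2ne^L$, and also $k\le L$.

A \emph{block update} for $\pi_{s,h}$ picks $b\in\Bl$ uniformly and resamples $\xi_b$ given the other coordinates.
This conditional law is an explicit mixture of $2^{|b|}\le e^L$ Gaussians, one for each possible support.
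An update therefore takes time polynomial in $N$.

Algorithm~\ref{alg:main} begins by simulating the residuals of a data set without outliers.
It then rotates them gradually into the observed residuals, while block updates track the changing posterior.
If the data come from the model, every intermediate vector is a correctly distributed residual vector for a smaller outlier scale.
The weight is that of annealed importance sampling \cite{neal}.
It replaces the forward-execution estimate of the proposal probability in \cite{cm} by nested inference, a possibility suggested there and developed in \cite{ravi}.

\begin{algorithm}[ht]
\begin{algorithmic}
\Require Model $(X,\Sigma,\varepsilon,\tau)$; responses $y$; accuracy $\eta$.
\State $v\gets11BnL$; \ $m\gets\lceil16v^2/\eta^2\rceil$; \ $T\gets4n|\Bl|L$
\State $h\gets My$; \ $h'\sim\Nor(0,M)$ \Comment{Observed and simulated residuals}
\State $\xi^{(0)}\sim\mu^n$; \ $\psi_0\gets0$; \ $w\gets\Nor(y;0,M^{-1})$
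\For{$j\gets1,\ldots,m$}
  \State $\varphi\gets(j/m)\arcsin 1$; \ $s_j\gets\tau\sin\varphi$; \ $h_j\gets h\sin\varphi+h'\cos\varphi$; \ $\psi_j\gets\psi_{s_j,h_j}$
  \State $w\gets w\cdot\exp\big(\psi_j(\xi^{(j-1)})-\psi_{j-1}(\xi^{(j-1)})\big)$
  \State $\xi^{(j)}\gets$ result of $T$ block updates for $\pi_{s_j,h_j}$, started at $\xi^{(j-1)}$
\EndFor
\State $\beta\sim\Nor\big(\Sigma X^\top M(y-\tau\xi^{(m)}),\ \Sigma-\Sigma X^\top MX\Sigma\big)$ \Comment{Refit and add noise}
\State \Return $z=(\beta,\xi^{(m)})$ and $w$
\end{algorithmic}
\caption{Annealed proposal program for regression with outliers}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} runs in time $(Nd)^{O(1)}$, with a universal exponent.
For every $y$ and every bounded measurable $f$,
\begin{equation}\label{eq:proper}
\E[wf(z)\mid y]=p(y)\int f\,d\pi(\cdot\mid y).
\end{equation}
Suppose in addition that $y$ is drawn from \eqref{eq:model} and that one of the following holds.
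\begin{enumerate}
\item[(a)] \emph{Rare outliers, any design:} $\varepsilon\le c\,B^{-8}(\log N)^{-26}$, where $c>0$ is universal.
\item[(b)] \emph{Any outlier rate, low leverage:} $n\ge n_0$ and $\ell\le c_0(\log N)^{-3}$, where $n_0$ and $c_0>0$ depend only on $\varepsilon$ and $\tau$.
\end{enumerate}
Then
\[
\E\left|\frac{w}{p(y)}-1\right|\le\eta
\qquad\text{and}\qquad
\E_y\,\TV\big(\mathrm{Law}(z\mid y),\,\pi(\cdot\mid y)\big)\le\frac\eta2 .
\]
\end{theorem}
The proof is in Appendix~\ref{app:anneal} and rests on the results of Section~\ref{sec:mix}.
By \eqref{eq:proper}, importance sampling with this program is consistent for every data set.
Likewise, accepting a fresh execution $(z',w')$ with probability $\min(1,w'/w)$ gives a chain with a stationary law whose $z$-marginal is the posterior \cite{ar}.
Only the efficiency guarantee requires data from the model, and in regime (a) that requirement cannot simply be dropped.

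\begin{theorem}\label{thm:hard}
Let $\tau=1$ and $\varepsilon=1/\lceil\sqrt n\rceil$.
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm samples the set of outliers within total variation $1/2$ of its posterior for all rational $X$, $\Sigma$ and $y$.
\end{theorem}
Appendix~\ref{app:hard} gives the reduction.
For fixed $\eta$ and large $n$, these parameters satisfy condition (a).

\section{Mixing of block updates}\label{sec:mix}
For a law $\pi$ on $\R^n$, let $\Pi_bf$ be the conditional expectation of $f$ given the coordinates outside $b$.
Define
\[
\Dir(f):=\sum_{b\in\Bl}\E_\pi(f-\Pi_bf)^2 .
\]
Annealing needs only the following weak Poincar\'e inequality, whose additive term allows for slow regions of small probability.

\begin{proposition}\label{prop:wp}
Assume (a) or (b), and let $h$ be drawn at a scale $s\in(0,\tau]$.
There is $\delta(h)\ge0$ with $\E\,\delta(h)\le35n^2e^{-L/4}$ such that, under $\pi_{s,h}$,
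\[
\Var f\le4n\,\Dir(f)+\delta(h)\qquad\text{for all measurable }f:\R^n\to[0,1].
\]
\end{proposition}

Both cases use the fact that a posterior sample has the same joint law with the data as the true latent variables.
Each case also needs a general inequality, which we state next.

For $\Delta\in\R^n$, call the connected components of $G$ restricted to $\supp\Delta$ the \emph{clusters} of $\Delta$.
Let $\Delta_b$ be $\Delta$ with the coordinates outside $b$ set to zero.
Given a symmetric matrix $Q$, let $J(\Delta)$ be the matrix indexed by clusters, with zero diagonal and off-diagonal entries $-\frac12\Delta_b^\top Q\Delta_{b'}$.
We call $\Delta$ \emph{weakly coupled} if all its clusters are blocks and $\|J(\Delta)\|\le1/4$.

\begin{theorem}\label{thm:swap}
Let $\pi(d\xi)\propto\exp(a^\top\xi-\frac12\xi^\top Q\xi)\,\mu^n(d\xi)$ with $a\in\R^n$ and $Q\succeq0$.
Let $\xi,\xi'$ be independent samples from $\pi$.
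For every measurable $f:\R^n\to[0,1]$,
\[
\Var_\pi f\le4\,\Dir(f)+\tfrac12\Pr(\xi-\xi'\text{ is not weakly coupled}).
\]
\end{theorem}
This is proved in Appendix~\ref{app:swap}.
The definition of weak coupling does not involve $a$, which is where the responses enter.
Averaged over model data, each of $\xi$ and $\xi'$ has law $\mu^n$.
Their difference is thus supported within the union of two sparse random sets.
These sets are dependent, because they explain the same data.
Appendix~\ref{app:rare} handles this dependence with the Park--Pham theorem \cite{pp} and proves case (a).

The second inequality concerns mode finding.
Let $V:\R^{d'}\to\R$ be differentiable.
Call $\theta_0$ \emph{$\lambda$-exposed} if
\begin{equation}\label{eq:exposed}
V(\theta)\ge V(\theta_0)+\nabla V(\theta_0)^\top(\theta-\theta_0)+\tfrac\lambda2\|\theta-\theta_0\|^2\quad\text{for all }\theta .
\end{equation}
Such a point is the global minimizer, with a quadratic margin, of $V$ plus a linear perturbation.

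\begin{theorem}\label{thm:exposed}
Let $\nu\propto e^{-V}$ be a probability law, where $V$ is $C^2$ and $\|\nabla^2V\|\le\Gamma$.
Let $\lambda>0$, and suppose that the set $E$ of $\lambda$-exposed points has $\nu(E)\ge1/2$.
Then there is a $\lambda$-strongly log-concave law $\bar\nu$ with
\[
\TV(\nu,\bar\nu)^2\le\frac{9\Gamma^2}{2\lambda}\,\E\big[\|\theta-\theta'\|^2\,\one\{\theta\notin E\}\big],
\]
where $\theta,\theta'$ are independent samples from $\nu$.
\end{theorem}
This is proved in Appendix~\ref{app:exposed}.
On model data it suffices to check \eqref{eq:exposed} at a single point, the true parameter, where the errors are independent.
No convexity on a neighborhood is needed.
Appendix~\ref{app:lev} carries out this check and proves case (b).

\section{Application: Gaussian processes and sparse regression}
The program sees the design and the prior mainly through $M$.
Theorem~\ref{thm:main}(a) therefore covers Gaussian process regression with outliers, for any kernel and any input locations: take $\Sigma=I$ and let $X$ be a square root of the kernel matrix.
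It also covers regression with sparse coefficients.

\begin{corollary}\label{cor:sparse}
Let $A$ be any nonzero matrix with $n$ columns, and let $y=A\xi+g$ with independent $\xi\sim\mu^n$ and $g\sim\Nor(0,I)$.
Put $B=\max(1,\|A\|^2)$ and $N=nB/\eta$.
If $\varepsilon\le cB^{-8}(\log N)^{-26}$, then the posterior of $\xi$ can be sampled with expected total variation error at most $\eta/2$, in time polynomial in $N$ and the size of $A$.
\end{corollary}
\begin{proof}
Take $\tau=\|A\|$, $M=A^\top A/\tau^2$ and $h=A^\top y/\tau$.
Then $h$ is drawn at scale $\tau$, and the posterior is $\pi_{\tau,h}$.
Run Algorithm~\ref{alg:main} with this $h$ and initial weight $1$, and return $\xi^{(m)}$.
The analysis of $\xi^{(m)}$ in Appendices~\ref{app:rare} and~\ref{app:anneal} uses only $0\preceq M\preceq I$.
\end{proof}

\section{Example: Regression with paired observations}
The following illustration shows how far regime (a) is from a unimodal one.
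Let $n=2d$, and let each coefficient be observed twice, with prior variance $\tau^2$.
Take $\varepsilon=n^{-1/5}$ and $\tau=n^{1/100}$, which satisfy (a) for fixed $\eta$ and large $n$.
The number of pairs whose two responses differ by an amount of order $\tau$ is of order $n^{4/5}$.
In such a pair either response may be the outlier, so the coefficient has two separated peaks of comparable mass.
The posterior thus has $\exp(\Theta(n^{4/5}))$ modes.
A set of $d$ observations, as used in one RANSAC iteration, is free of outliers with probability $\exp(-\Theta(n^{4/5}))$.

This particular posterior factorizes and is easy to sample directly.
Theorem~\ref{thm:main}(a) says that no other design can couple such ambiguities in a way that makes typical data sets hard.

\section{Related work}
Gibbs sampling has long been used for outlier models \cite{vw}.
General polynomial-time guarantees for posteriors that are not log-concave have relied on asymptotic normality \cite{bc}, or on convexity throughout a region that contains the posterior mass \cite{nw}.
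Theorem~\ref{thm:exposed} gives a log-concave approximation in the spirit of \cite{nw}, from a condition at one point.
Bhatia et al.\ \cite{bhatia} tolerate adversarial contamination by robustifying Langevin gradients, which addresses a different question from sampling the posterior of \eqref{eq:model}.
Samplers that start from points in each mode \cite{klv,lsg} have costs that grow at least linearly with the number of modes.

The closest algorithmic results concern spike-and-slab regression.
They use restricted eigenvalue and signal strength conditions \cite{ywj}, warm starts and random designs \cite{jiang}, random designs with linearly many rows \cite{mw}, or restricted isometry \cite{kstz}.
Corollary~\ref{cor:sparse} permits arbitrary correlations between columns.
It does not subsume these results.
For example, \cite{kstz} allows any signal-to-noise ratio and \cite{mw} allows a constant fraction of nonzero coefficients.

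Exchanging clusters between two copies of a system is the idea behind replica cluster algorithms \cite{sw,houdayer} and disagreement percolation \cite{vdb}.
It is related to the encoding of paths in \cite{js}.
We use it only in the analysis, together with the Ising inequality of \cite{ekz}.
Combining weak Poincar\'e inequalities with annealing follows \cite{hmrw}, and such an inequality was proved for random field Ising models on bounded-degree graphs in \cite{eegp}.
Annealing through noisier versions of the observations is also used in \cite{xgp}.
Lemma~\ref{lem:iid} is a variant of random paving \cite{paving}, and the chaining argument in Appendix~\ref{app:lev} follows \cite{rudelson}.

\section{Discussion}
This paper gave a single proposal program for regression with Gaussian outliers.
It is sound on all data sets, and it is efficient on model data when outliers are rare or leverages are small.
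The polynomial and the exponents in condition (a) are large and have not been optimized, so the parameters of Algorithm~\ref{alg:main} are not practical recommendations.

The main case left open is an arbitrary design with a small \emph{constant} outlier rate.
Our argument loses logarithmic factors both in bounding the largest cluster and in removing the dependence between two samples.
Some relation between $\varepsilon$ and $\tau$ is probably necessary, since message passing is predicted to fail for random designs at large variance ratios \cite{bkmz}.
We have not determined the right relation.
It would also be useful to extend the guarantee to unknown hyperparameters and to misspecified outlier distributions.

\appendix
\section{Proofs}

\subsection{Exchanging clusters between two samples}\label{app:swap}
We prove Theorem~\ref{thm:swap} using the main theorem of \cite{ekz}.
It states that if $\sigma\in\{\pm1\}^r$ has law proportional to $\exp(\frac12\sigma^\top J\sigma)$ with $0\preceq J\prec I$, then every function $F$ satisfies
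\[
(1-\|J\|)\Var F\le\sum_i\E\Var(F\mid\sigma_{-i}).
\]
Adding $I/4$ to $J$ does not change the law.
Hence for any symmetric $J$ with $\|J\|\le1/4$,
\begin{equation}\label{eq:ising}
\Var F\le2\sum_i\E\Var(F\mid\sigma_{-i}).
\end{equation}

With $\Delta=\xi-\xi'$, the density of $(\xi,\xi')$ with respect to $\mu^n\otimes\mu^n$ is proportional to
\begin{equation}\label{eq:pair}
\exp\Big(a^\top(\xi+\xi')-\tfrac14(\xi+\xi')^\top Q(\xi+\xi')-\tfrac14\Delta^\top Q\Delta\Big).
\end{equation}
Exchanging $\xi$ and $\xi'$ on a cluster $b$ negates $\Delta_b$ and preserves $\xi+\xi'$ and $\supp\Delta$.
On each of the finitely many events $\{\supp\Delta=S\}$, these exchanges form a finite group that acts freely and preserves $\mu^n\otimes\mu^n$.

Let $O$ be the member of the orbit of $(\xi,\xi')$ whose difference $\Delta^O$ is positive at the first index of every cluster.
The pair is determined by $O$ and the signs $\sigma$ for which $\Delta=\sum_b\sigma_b\Delta^O_b$.
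By \eqref{eq:pair}, the law of $\sigma$ given $O$ is proportional to $\exp(\frac12\sigma^\top J(\Delta^O)\sigma)$.
The matrices $J(\Delta)$ and $J(\Delta^O)$ are conjugate by a diagonal sign matrix, so $O$ determines whether $\Delta$ is weakly coupled.

Fix a weakly coupled $O$ and write $f(\xi)=F(\sigma)$, so that $f(\xi')=F(-\sigma)$.
Since $\sigma$ and $-\sigma$ have the same conditional law, \eqref{eq:ising} gives
\[
\E\big[(f(\xi)-f(\xi'))^2\mid O\big]\le4\Var(F\mid O)\le8\sum_{\text{clusters }b}\E\big[\Var(F\mid O,\sigma_{-b})\mid O\big].
\]
The value $\Pi_bf(\xi)$ depends only on the coordinates of $\xi$ outside $b$, so it is determined by $(O,\sigma_{-b})$.
Therefore
\[
\Var(F\mid O,\sigma_{-b})\le\E\big[(f-\Pi_bf)^2(\xi)\mid O,\sigma_{-b}\big].
\]
Every cluster is a block, so after this substitution we may enlarge the sum to all of $\Bl$.
For the other orbits we use $(f(\xi)-f(\xi'))^2\le1$.
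Averaging over $O$ and using $\Var_\pi f=\frac12\E(f(\xi)-f(\xi'))^2$ completes the proof. \qed

\subsection{Weak Poincar\'e inequality for rare outliers}\label{app:rare}
Let $R$ be obtained from $M$ by setting to zero the diagonal and the entries on edges of $G$.
Its entries are at most $\alpha$ in absolute value, and its columns have norm at most $1$.
The edge entries in row $i$ of $M$ have absolute sum at most $\sum_jM_{ij}^2/\alpha\le1/\alpha$.
Thus $\|R\|\le2+1/\alpha\le2/\alpha$.

Call $S\subseteq[n]$ \emph{tame} if the components of $G$ restricted to $S$ have at most $k$ vertices and $\|R_{S,S}\|\le8\alpha L$.
Subsets of tame sets are tame.
A \emph{$p$-random set} contains each element independently with probability $p$.

\begin{lemma}\label{lem:iid}
For $p=(eD)^{-2}=\alpha^4/e^2$, a $p$-random set $S$ fails to be tame with probability at most $17ne^{-L}$.
\end{lemma}
\begin{proof}
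The probability that $S$ contains a connected set of size $k+1$ is at most
$n(eD)^kp^{k+1}\le n(eD)^{-k}\le ne^{-L}$.

For the norm we use the matrix Chernoff bound \cite{tropp} in the following form.
If $Y_i$ are independent positive semidefinite $r\times r$ matrices with $\|Y_i\|\le u$, and $t\ge\max(e^2\|\sum_i\E Y_i\|,uL)$, then $\Pr(\|\sum_iY_i\|>t)\le re^{-L}$.

Let $S_1,S_2$ be independent $p$-random sets, and let $r_j$ be column $j$ of $R$ restricted to the rows in $S_1$.
The sum $\|r_j\|^2$ has mean at most $p$ and terms at most $\alpha^2$.
Outside an event of probability $ne^{-L}$, we therefore have $\|r_j\|^2\le\alpha^2L$ for all $j$.
Given such an $S_1$, apply the bound to $\sum_{j\in S_2}r_jr_j^\top$ with $u=\alpha^2L$.
Since $e^2p\|R\|^2\le4\alpha^2\le\alpha^2L^2$, we may take $t=\alpha^2L^2$.
This gives
\[
\Pr(\|R_{S_1,S_2}\|>\alpha L)\le2ne^{-L}.
\]

To decouple, let $H$ be an independent $\frac12$-random set, and pad submatrices with zeros.
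As $R$ has zero diagonal, $R_{S,S}=4\,\E_HR_{S\cap H,S\setminus H}$.
Also $\|R_{S\cap H,S\setminus H}\|\le\|R_{S,S}\|$.
It follows that $\|R_{S\cap H,S\setminus H}\|\ge\|R_{S,S}\|/8$ with probability at least $1/8$ over $H$.
Given $H$, this matrix has the law of the submatrix $R_{S_1\cap H,S_2\setminus H}$ of $R_{S_1,S_2}$.
Hence $\Pr(\|R_{S,S}\|>8\alpha L)\le16ne^{-L}$.
\end{proof}

The theorem of Park and Pham \cite{pp} provides a universal constant $C_1$ with the following property.
Let $\mathcal F$ be a nonempty increasing family of subsets of a finite set, whose minimal members have size at most $n$, where $n\ge2$.
Suppose that a $p$-random set lies in $\mathcal F$ with probability at most $1/2$, and let $q\le p/(C_1\log n)$.
Then there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$, and $\sum_{S_0\in\mathcal G}q^{|S_0|}\le1/2$.

\begin{lemma}\label{lem:transfer}
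Let $\mathcal F$ be an increasing family of subsets of $[n]$ that contains a $p$-random set with probability at most $\omega$, where $\omega>0$.
Let $S$ be a random set with $\Pr(S_0\subseteq S)\le q^{|S_0|}$ for all $S_0$, where $q\le p/(C_1\log n)$.
Then $\Pr(S\in\mathcal F)\le4\omega$.
\end{lemma}
\begin{proof}
We may assume that $\mathcal F$ is nonempty and $\omega<1/4$.
Put $r=\lfloor1/(2\omega)\rfloor\ge1/(4\omega)$.
Let $\mathcal F'$ consist of the subsets of $[r]\times[n]$ that have at least one row in $\mathcal F$.
Its minimal members have size at most $n$, and it contains a $p$-random set with probability at most $r\omega\le1/2$.
Take the family $\mathcal G$ that the theorem gives for $\mathcal F'$.

Let the rows of $S'$ be $r$ independent copies of $S$.
Then $\Pr(S_0\subseteq S')\le q^{|S_0|}$ for all $S_0$, and a union bound over $\mathcal G$ gives $\Pr(S'\in\mathcal F')\le1/2$.
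Thus $(1-\Pr(S\in\mathcal F))^r\ge1/2$, so $\Pr(S\in\mathcal F)\le(\log2)/r\le4\omega$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wp} under (a)]
Given $h$, draw $\xi,\xi'$ independently from $\pi_{s,h}$.
Put $\Delta=\xi-\xi'$ and $S=\supp\Delta$.
Unconditionally, each of $\xi$ and $\xi'$ has law $\mu^n$.
If $S_0\subseteq S$ and $|S_0|=j\ge1$, then one of the two vectors is nonzero on at least $\lceil j/2\rceil$ elements of $S_0$.
Therefore
\[
\Pr(S_0\subseteq S)\le2\binom{j}{\lceil j/2\rceil}\varepsilon^{j/2}\le(2\sqrt\varepsilon)^j .
\]
For small enough $c$, condition (a) gives $2\sqrt\varepsilon\le\alpha^4/(e^2C_1\log n)$.
By Lemmas~\ref{lem:iid} and~\ref{lem:transfer}, $S$ is then tame except with probability $68ne^{-L}$.
Except with probability $2ne^{-L}$, all coordinates of $\xi$ and $\xi'$ are at most $\sqrt{2L}$ in absolute value.

Suppose both events hold.
Every cluster is then a block, and $\|\Delta_b\|^2\le8Lk\le8L^2$.
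There are no edges between distinct clusters, so $M$ and $R$ agree on the entries between them.
The matrix of those entries is $R_{S,S}$ minus its block diagonal part, and has norm at most $16\alpha L$.
The vectors $\Delta_b$ have disjoint supports, so for $Q=s^2M$,
\[
\|J(\Delta)\|\le\tfrac12B\cdot8L^2\cdot16\alpha L=\tfrac14 .
\]
Thus $\Delta$ is weakly coupled except with probability $70ne^{-L}$.
Theorem~\ref{thm:swap} now gives the claim, with $\delta(h)=\frac12\Pr(\Delta\text{ is not weakly coupled}\mid h)$.
\end{proof}

\subsection{Log-concave approximation from exposed points}\label{app:exposed}
We prove Theorem~\ref{thm:exposed}.
Let $\bar V(\theta)$ be the supremum over $\theta_0\in E$ of the right side of \eqref{eq:exposed}.
Then $\bar V\le V$, and $\bar V$ is $\lambda$-strongly convex.
Put $\bar\nu\propto e^{-\bar V}$.
For $\theta_0\in E$, the function $\bar V$ lies between $V$ and a paraboloid tangent to $V$ at $\theta_0$.
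Hence $\nabla\bar V=\nabla V$ on $E$.

Now fix $\theta_0\in E$ and subtract the tangent plane of $V$ at $\theta_0$ from both functions.
The results $V_0$ and $\bar V_0$ satisfy $0\le\bar V_0\le V_0\le\frac\Gamma2\|\cdot-\theta_0\|^2$.
Let $\bar V$ be differentiable at $\theta\ne\theta_0$, and put $r=\|\theta-\theta_0\|$.
Moving a distance $r$ from $\theta$ in the direction of $\nabla\bar V_0(\theta)$ and using convexity gives $r\|\nabla\bar V_0(\theta)\|\le\frac\Gamma2(2r)^2$.
Also $\|\nabla V_0(\theta)\|\le\Gamma r$.
Therefore
\[
\|\nabla V(\theta)-\nabla\bar V(\theta)\|\le3\Gamma\|\theta-\theta_0\|.
\]
Squaring and averaging $\theta_0$ over $\nu(\cdot\mid E)$, we obtain
\[
\E_\nu\|\nabla V-\nabla\bar V\|^2\le18\Gamma^2\,\E\big[\|\theta-\theta'\|^2\one\{\theta\notin E\}\big].
\]
The logarithmic Sobolev inequality for $\lambda$-strongly log-concave laws \cite{bl} bounds $\mathrm{KL}(\nu\|\bar\nu)$ by the left side divided by $2\lambda$.
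Pinsker's inequality completes the proof. \qed

\subsection{Weak Poincar\'e inequality for low leverage}\label{app:lev}
We prove Proposition~\ref{prop:wp} under (b).
In this subsection $C$ denotes constants that depend only on $\varepsilon$ and $\tau$, uniformly in $s\le\tau$.

\paragraph{Reparametrization.}
If $M=I$, then $\pi_{s,h}$ is a product law and the Efron--Stein inequality suffices.
Otherwise write $I-M=UU^\top$, where $U$ has full column rank $d'\le n$.
Then $\|U\|<1$, and the rows $u_i$ of $U$ satisfy $\|u_i\|^2\le\ell$.
With $\Lambda=I-U^\top U\succ0$ we have $I+U\Lambda^{-1}U^\top=M^{-1}$.
We may therefore realize $y=M^{-1}h$ as
\[
y=U\theta^*+\zeta,\qquad\theta^*\sim\Nor(0,\Lambda^{-1}),\qquad\zeta=s\xi^*+g .
\]
Put $\kappa^2=1+s^2$.
The $\zeta_i$ are independent with density $e^{-\rho}$, where
\[
\rho(t)=\frac{t^2}{2\kappa^2}+\chi(t)+\text{const},\qquad
\chi(t)=-\log\Big(1+\frac{(1-\varepsilon)\kappa}{\varepsilon}e^{-(1-\kappa^{-2})t^2/2}\Big).
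\]
The first three derivatives of $\chi$ are bounded by $C$.
The posterior $\nu$ of $\theta^*$ has potential
\[
V(\theta)=\sum_i\rho(y_i-u_i^\top\theta)+\tfrac12\theta^\top\Lambda\theta,\qquad\|\nabla^2V\|\le C .
\]

\paragraph{The true parameter is exposed.}
Let $\Phi_i(t)=\rho(\zeta_i+t)-\rho(\zeta_i)-t\rho'(\zeta_i)$.
Its mean is the KL divergence between the law of $\zeta_i$ and its translate by $-t$.
Since $\E e^{u\zeta_i}\le e^{\kappa^2u^2/2}$ for all $u$, the variational formula for KL gives $\E\Phi_i(t)\ge t^2/(2\kappa^2)$.

Write $\Phi_i(t)-\E\Phi_i(t)=t^2W_i(t)$, where $W_i(t)$ is $\int_0^1(1-u)\chi''(\zeta_i+ut)\,du$ minus its mean.
The bounds on the derivatives of $\chi$ give
\begin{equation}\label{eq:W}
|W_i'(t)|\le C,\qquad|(t^2W_i(t))'|\le C\min(|t|,1).
\end{equation}
For $r>0$ and $\|a\|\le1$, define
\[
Z_r(a):=\sum_i(u_i^\top a)^2\,W_i(r\,u_i^\top a).
\]
Fix $r$.
By \eqref{eq:W}, term $i$ of $Z_r(a)-Z_r(a')$ is at most $C(|u_i^\top a|+|u_i^\top a'|)\,|u_i^\top(a-a')|$ in absolute value.
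The terms are independent and centered, and $\|Ua\|,\|Ua'\|\le1$.
By Hoeffding's inequality, $Z_r$ has sub-Gaussian increments in the metric $C\|U(a-a')\|_\infty$.

Let $\mathsf N(u)$ be the covering number of the unit ball at radius $u$ in the norm $\|U\cdot\|_\infty$.
The ball has radius at most $\sqrt\ell$ in this norm, and $Z_r(0)=0$.
Dudley's inequality in tail form \cite[Theorem 8.1.6]{vershynin} gives, with probability at least $1-2e^{-L}$,
\[
\sup_a|Z_r(a)|\le C\int_0^{\sqrt\ell}\sqrt{\log\mathsf N(u)}\,du+C\sqrt{\ell L}.
\]
The dual Sudakov inequality \cite[Section 3.3]{lt} gives, for a standard Gaussian vector $g_0$,
\[
\log\mathsf N(u)\le C\,(\E\|Ug_0\|_\infty)^2/u^2\le C\ell\log(2n)/u^2 .
\]
Covering the cube $[-\sqrt\ell,\sqrt\ell]^n$ also gives $\log\mathsf N(u)\le n\log(3\sqrt\ell/u)$ for $u\le\sqrt\ell$.
Using the first bound above $u=\sqrt\ell/n$ and the second below it, we get $\sup_a|Z_r(a)|\le C\sqrt\ell\,L^{3/2}$.
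This is at most $1/(8\kappa^2)$ when $c_0$ is small enough.

By \eqref{eq:W} we also have $|Z_r(a)-Z_{r'}(a)|\le C|r-r'|$ and $|Z_r(a)|\le C\sqrt n/r$.
A union bound over a grid of $C\sqrt n$ values of $r$ therefore gives $\sup_{r,a}|Z_r(a)|\le1/(4\kappa^2)$, except with probability $\omega\le C\sqrt n\,e^{-L}$.
On this event, for all unit vectors $a$ and all $r>0$,
\begin{align*}
V(\theta^*-ra)-V(\theta^*)+r\nabla V(\theta^*)^\top a
&=\sum_i\Phi_i(r\,u_i^\top a)+\tfrac12r^2a^\top\Lambda a\\
&\ge r^2\Big(\frac{\|Ua\|^2+a^\top\Lambda a}{2\kappa^2}+Z_r(a)\Big)\ge\frac{r^2}{4\kappa^2}.
\end{align*}
Thus $\theta^*$ is $\lambda$-exposed with $\lambda=1/(2\kappa^2)$.

\paragraph{The posterior is nearly log-concave.}
Given $y$, let $\theta,\theta'$ be independent samples from $\nu$.
Each of $(\theta,y)$ and $(\theta',y)$ has the law of $(\theta^*,y)$, so $\Pr(\theta\notin E)\le\omega$.
Since $\theta^*-U^\top y=\Lambda\theta^*-U^\top\zeta$, we also have $\E\|\theta-\theta'\|^4\le Cn^2$.
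When $\nu(E)\ge1/2$, take $\bar\nu$ from Theorem~\ref{thm:exposed}.
Otherwise take $\bar\nu=\Nor(0,I)$, which is also $\lambda$-strongly log-concave.
The Markov, Jensen and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:tvnu}
\E_y\TV(\nu,\bar\nu)\le2\omega+C(n^2\omega)^{1/4}\le Cne^{-L/4}.
\end{equation}

\paragraph{Return to the outlier variables.}
Fix $y$ and $f:\R^n\to[0,1]$, and work under the joint posterior of $(\theta,\xi)$.
Given $\theta$, the $\xi_i$ are independent, with $s^2\Var(\xi_i\mid\theta)=1-\rho''(y_i-u_i^\top\theta)\le C$.
Put $F(\theta)=\E[f\mid\theta]$.
Then $\nabla F=-sU^\top\Cov(\xi,f\mid\theta)$, so $\|\nabla F\|^2\le C\Var(f\mid\theta)$.
The Poincar\'e inequality $\Var_{\bar\nu}F\le\lambda^{-1}\E_{\bar\nu}\|\nabla F\|^2$ yields
\[
\Var_\nu F\le\Var_{\bar\nu}F+\TV(\nu,\bar\nu)\le C\,\E_\nu\Var(f\mid\theta)+C\,\TV(\nu,\bar\nu).
\]
Singletons are blocks, so the Efron--Stein inequality gives
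\[
\E_\nu\Var(f\mid\theta)\le\sum_i\E\Var(f\mid\theta,\xi_{-i})\le\sum_i\E\Var(f\mid\xi_{-i})\le\Dir(f).
\]
By the law of total variance, $\Var f\le C\,\Dir(f)+C\,\TV(\nu,\bar\nu)$.
Together with \eqref{eq:tvnu}, this proves the proposition once $n_0$ exceeds the constants. \qed

\subsection{Soundness and accuracy of the proposal program}\label{app:anneal}
We prove Theorem~\ref{thm:main}.
The blocks can be listed in polynomial time by adding one vertex at a time, and $m$, $T$ and $e^L$ are polynomial in $N$.
This gives the running time.

\paragraph{Soundness.}
Let $\pi_j=\pi_{s_j,h_j}$, $\pi_0=\mu^n$ and $a_j=\psi_j-\psi_{j-1}$.
Let $P_j$ be the kernel of one block update for $\pi_j$.
Since $P_j$ preserves $\pi_j$, induction on $j$ gives
\[
\E\Big[\exp\Big(\sum_{i\le j}a_i(\xi^{(i-1)})\Big)f(\xi^{(j)})\,\Big|\,h,h'\Big]=\int fe^{\psi_j}\,d\mu^n .
\]
Here $\psi_m=\psi_{\tau,h}$, and $Z:=\int e^{\psi_m}d\mu^n=p(y)/\Nor(y;0,M^{-1})$.
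The last step draws $\beta$ from its exact conditional law, so \eqref{eq:proper} follows.
In particular,
\[
\bar w:=\frac{w}{p(y)}=\frac1Z\exp\Big(\sum_{j\le m}a_j(\xi^{(j-1)})\Big)
\]
has mean $1$ given $(h,h')$.

\paragraph{A favorable event.}
Write $h=\tau M\xi^*+M^{1/2}g_1$ and $h'=M^{1/2}g_2$, where $g_1,g_2$ are standard Gaussian and $\xi^*,g_1,g_2$ are independent.
Then
\[
h_j=s_jM\xi^*+M^{1/2}(g_1\sin\varphi+g_2\cos\varphi),
\]
so $h_j$ is drawn at scale $s_j$.
Let $\cube=[-\sqrt{2L},\sqrt{2L}]^n$ and $\gamma=e^{-L/8}$.
Call $(\xi^*,g_1,g_2)$ \emph{favorable} if all three vectors lie in $\cube$, if $\delta(h_j)\le\gamma$ for $1\le j\le m$, and if $\pi_j(\cube^c)\le\gamma$ for $0\le j\le m$.
We have $\E\pi_j(\cube^c)=\mu^n(\cube^c)\le ne^{-L}$.
By Proposition~\ref{prop:wp} and Markov's inequality, the unfavorable event has probability at most $40(m+1)n^2\gamma$.

The quantities $n$, $1/\eta$, $v$ and $m$ are bounded by fixed polynomials in $N$ and $L$.
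We can therefore choose the universal constant $C_0$ so that
\begin{equation}\label{eq:C0}
\gamma\le\tfrac14,\qquad80(m+1)n^2\gamma\le\frac\eta2,\qquad10vm^2\sqrt\gamma\le\frac{\eta^2}{64}.
\end{equation}
The constants $c$, $c_0$ and $n_0$ are chosen after $C_0$.

Condition now on a favorable triple.
As a function of the angle, the exponent in \eqref{eq:family} has derivative
\[
\tau(h\sin2\varphi+h'\cos2\varphi)^\top\xi-\tfrac12\tau^2\sin2\varphi\;\xi^\top M\xi .
\]
For $\xi\in\cube$ this is at most $7BnL$ in absolute value.
Hence $|a_j|\le v/m\le1/16$ on $\cube$.

\paragraph{Tracking the intermediate laws.}
Let $\hat\pi_j=\pi_j(\cdot\mid\cube)$.
Then $\hat\pi_{j-1}\le e^{1/8}\hat\pi_j\le2\pi_j$, so $f=\frac12\,d\hat\pi_{j-1}/d\pi_j$ takes values in $[0,1]$.
The operator $P_j$ is the average of the orthogonal projections $\Pi_b$, so $P_j^2\preceq P_j$.
With Proposition~\ref{prop:wp}, this gives under $\pi_j$
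\[
\Var(P_jf)\le\Var f-\frac{\Dir(f)}{|\Bl|}\le\Var f-\frac{\Var f-\gamma}{4n|\Bl|}.
\]
The same bound applies to each iterate of $f$, so $\Var(P_j^Tf)\le\gamma+e^{-L}\le2\gamma$.
By reversibility, $\hat\pi_{j-1}P_j^T$ has density $2P_j^Tf$ with respect to $\pi_j$.
It is therefore within total variation $\sqrt{2\gamma}$ of $\pi_j$.
Each stage thus increases $\TV(\mathrm{Law}(\xi^{(j)}),\pi_j)$ by at most $\gamma+\sqrt{2\gamma}\le2\sqrt\gamma$.
Consequently,
\begin{equation}\label{eq:track}
\TV\big(\mathrm{Law}(\xi^{(j-1)}),\hat\pi_{j-1}\big)\le t:=2m\sqrt\gamma\qquad(1\le j\le m).
\end{equation}

\paragraph{Concentration of the weight.}
Let $\hat Z_j=\int_\cube e^{\psi_j}d\mu^n$.
By Hoeffding's lemma,
\[
\log\frac{\hat Z_j}{\hat Z_{j-1}}=\log\E_{\hat\pi_{j-1}}e^{a_j}\le\E_{\hat\pi_{j-1}}a_j+\frac{v^2}{2m^2}.
\]
Both $\hat Z_0$ and $\hat Z_m/Z$ lie in $[1-\gamma,1]$.
Hence $|\log Z|\le v+2\gamma$ and
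\[
\log Z\le\sum_j\E_{\hat\pi_{j-1}}a_j+\frac{v^2}{2m}+2\gamma .
\]
Put $Y=\sum_j(a_j\one_\cube)(\xi^{(j-1)})-\log Z$.
Then $|Y|\le3v$, and \eqref{eq:track} gives $\E Y\ge-2vt-v^2/(2m)-2\gamma$.

Let $\mathcal E$ be the event that $\xi^{(0)},\ldots,\xi^{(m-1)}$ all lie in $\cube$.
By \eqref{eq:track} it fails with probability at most $mt$.
On $\mathcal E$ we have $\sqrt{\bar w}=e^{Y/2}\ge1+Y/2$.
Using \eqref{eq:C0} and the choice of $m$,
\[
\E\sqrt{\bar w}\ge1+\tfrac12\E Y-(1+\tfrac32v)mt\ge1-\frac{v^2}{4m}-5vmt\ge1-\frac{\eta^2}{32}.
\]
Since $\E\bar w=1$, the Cauchy--Schwarz inequality gives
\[
\E|\bar w-1|\le\Big(\E(\sqrt{\bar w}-1)^2\;\E(\sqrt{\bar w}+1)^2\Big)^{1/2}\le\Big(\frac{\eta^2}{16}\cdot4\Big)^{1/2}=\frac\eta2 .
\]

Given an unfavorable triple, the conditional expectation of $|\bar w-1|$ is at most $2$.
By \eqref{eq:C0}, the unconditional expectation is therefore at most $\eta$.
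Finally, \eqref{eq:proper} shows that for every measurable set $F$,
\[
\Pr(z\in F\mid y)-\pi(F\mid y)=\E[(1-\bar w)\one\{z\in F\}\mid y]\le\tfrac12\E\big[|\bar w-1|\;\big|\;y\big].
\]
This gives the total variation bound. \qed

\subsection{Hardness for adversarial responses}\label{app:hard}
We prove Theorem~\ref{thm:hard}.
There is a constant $c_1>0$ such that approximating the maximum independent set within a factor $1-c_1$ is NP-hard on graphs of maximum degree $3$ \cite{bf}.
Let $A$ be the adjacency matrix of such a graph on $n$ vertices, and let $K\ge n/4$ be its independence number.

Put $M=I/2+A/8$, whose eigenvalues lie in $[1/8,7/8]$.
This matrix arises from $X=I$ and $\Sigma=M^{-1}-I$.
Let $\lambda=\log((1-\varepsilon)/\varepsilon)$, and choose $y$ so that $h=\sqrt{10\lambda/3}\;\one$.
Rounding the square root to within $n^{-2}$ makes $y$ rational and changes the log weights below by $o(1)$.

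Integrating out the nonzero values of $\xi$ shows that the outlier set $S$ has posterior probability proportional to $e^{H(S)}$, where
\[
H(S)=-\lambda|S|+\frac{10\lambda}{9}\,\one^\top\Big(I+\frac{A_{S,S}}{12}\Big)^{-1}\one-\frac12\log\det(I+M_{S,S}).
\]
The last term, with its sign, lies in $[-n,0]$.
The Neumann series shows that every entry of $a=(I+A_{S,S}/12)^{-1}\one$ is at least $2/3$.
If $S$ spans $e(S)$ edges, then
\[
\one^\top a=|S|-\tfrac1{12}\one^\top A_{S,S}\,a\le|S|-\tfrac19e(S),
\]
with equality when $e(S)=0$.
Thus $H(S)\le\frac\lambda9(|S|-e(S))$ for every $S$, while a maximum independent set has $H(S)\ge\frac\lambda9K-n$.
The sets with $|S|-e(S)<K-27n/\lambda$ therefore have total posterior probability at most $2^ne^{-2n+o(1)}$.

Deleting one endpoint of each edge in $S$ leaves an independent set of size at least $|S|-e(S)$.
Since $\lambda\to\infty$, a sampler with total variation error $1/2$ would find an independent set of size $(1-o(1))K$ with probability at least $1/2-o(1)$.
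Repeating it would give $\mathrm{NP}\subseteq\mathrm{BPP}$. \qed

\end{document}
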